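# Reinforcement Learning in an Arbitrary Birth and Death Process: Only $\sqrt D$ States Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning when the only known property of the MDP is that its state moves by at most one unit per step. For general MDPs with $S$ states, $A$ actions and diameter at most $D$, the minimax regret at time $T$ is of order $\sqrt{DSAT}$. For birth and death MDPs with $D\ge 100S$, we show that it is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{D\,\min\{S,\sqrt D\}\,AT}\Big\}\Big)$$
at every horizon. Thus, the structure is of no help when $S\le\sqrt D$. Beyond this threshold, the regret stays at $D^{3/4}\sqrt{AT}$ however many states are added. Our algorithm needs neither a stability assumption nor the value of $D$. We also find the rate at large horizons for every other range of jumps. With batch arrivals of size at most $u$, the threshold becomes $\sqrt{uD}$. With jumps of size two in both directions, it disappears.

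## 1 Introduction

Jaksch, Ortner and Auer [2] proved that a learner in an unknown Markov decision process (MDP) suffers a worst-case regret $\Omega(\sqrt{DSAT})$. Here $S$ and $A$ count the states and actions, $T$ is the horizon and $D$ is the diameter. This rate is now attained up to logarithms [3, 4, 5], so a better worst-case rate requires structure. One of the simplest structures is a tridiagonal transition matrix. It describes many controlled queues, as well as the RiverSwim exploration benchmark [6].

**Learning in Birth and Death Processes.** Anselmi, Gaujal and Rebuffi [1] studied speed control in a queue with impatient jobs. They obtained a regret bound whose leading term involves neither $S$ nor $D$. Their argument combines two ingredients. The first is the birth and death structure, which lets local variations of the bias replace its span. The second is a light-tailed reference policy that dominates all other policies, so that most states are almost never visited. Later results on admission control [7] and pricing [8] also add assumptions to the tridiagonal structure, namely shared parameters or a stability margin. This leaves the role of the first ingredient unclear:

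*Does the birth and death structure, on its own, break the dependence on the state space?*

**Our Contribution.** We show that it does so precisely when $S$ exceeds $\sqrt D$. In the minimax regret, $S$ is replaced by $\min\{S,\sqrt D\}$. Our upper and lower bounds match up to logarithms for every $T$. When $D$ is proportional to $S$, the best previous worst-case guarantee, $\tilde O(S\sqrt{AT})$, improves to $\tilde O(S^{3/4}\sqrt{AT})$. We also show that for a monotone bias, $D$ can be replaced by the time needed to empty the system. Finally, we classify all banded transition structures.

The threshold has a simple explanation. An edge between neighboring states is expensive to learn only if it is crossed often and the bias varies strongly across it. The bias variation is at most the time needed to cross the edge. On a line these times add up, so all edges share a single budget of order $D$. The worst way to spend this budget is a random walk without drift. Such a walk needs $n^2$ steps to traverse $n$ states, so only $\sqrt D$ states can take part in it.

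## 2 Reinforcement Learning Framework

An MDP $M$ has state space $\mathcal S=\{0,\dots,S-1\}$ and $A$ actions, with $S,A\ge2$. At time $t$, the learner is in state $s_t$ and picks an action $a_t$. It receives a reward $r_t\in[0,1]$ with mean $r(s_t,a_t)$ and moves to $s_{t+1}\sim P_{s_t,a_t}$. Given the past, the law of $(r_t,s_{t+1})$ depends only on $(s_t,a_t)$. The learner knows $S$, $A$ and $T$.

Let $N_t(s,a)$ count the plays of $(s,a)$ before time $t$. Throughout,
$$N_t^+:=\max\{1,N_t\},\qquad \ell:=3\log(2SAT).$$

### 2.1 Minimax Regret

**Definition 2.1 (Diameter and regret).** Let $\tau(x,y)$ be the least expected time to reach $y$ from $x$, over all policies. The *diameter* is $\max_{x,y}\tau(x,y)$, and we always assume it finite. If $\rho^*$ is the optimal average reward, the *regret* is $\mathrm{Reg}(T):=T\rho^*-\sum_{t\le T}r_t$.

**Definition 2.2 (Banded MDPs).** For $1\le u,d\le S-1$, let $\mathcal M_{u,d}$ be the class of MDPs with diameter at most $D$ such that $P_{s,a}$ is supported on $[s-d,s+u]$ for all $(s,a)$. Its *minimax regret* is
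$$R_{u,d}(T):=\inf_{\text{learner}}\ \sup_{M\in\mathcal M_{u,d},\ s_1}\mathbb E[\mathrm{Reg}(T)].$$

### 2.2 Drift and Bias

For $f:\mathcal S\to\mathbb R$, the *drift* of $f$ is $\mathcal G_{s,a}f:=P_{s,a}f-f(s)$. We abbreviate $\mathcal G_t:=\mathcal G_{s_t,a_t}$. Under any learner,
$$\mathbb E\sum_{t\le T}\mathcal G_tf=\mathbb E f(s_{T+1})-f(s_1).\tag{1}$$

We use the standard optimality equations [9]. There is a *bias* $h^*$ such that, for all $s$ and all $y\ne s$,
$$\max_a\{r(s,a)+\mathcal G_{s,a}h^*\}=\rho^*,\qquad \min_a\mathcal G_{s,a}\tau(\cdot,y)=-1.\tag{2}$$
In particular $\mathcal G_{s,a}h^*\le1$ for all $(s,a)$, and optional stopping gives
$$h^*(y)-h^*(x)\le\tau(x,y).\tag{3}$$

## 3 Controlled Birth and Death Processes

Let $\mathcal M:=\mathcal M_{1,1}$. We write $p(s,a)$ and $q(s,a)$ for the probabilities of moving to $s+1$ and to $s-1$. These probabilities and the rewards are arbitrary functions of $(s,a)$, subject only to the bound on the diameter.

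For $1\le i\le S-1$, *edge $i$* joins states $i-1$ and $i$. Vectors indexed by edges are extended by zero at $i=0$ and $i=S$. We set
$$\alpha_i:=\tau(i-1,i),\qquad\beta_i:=\tau(i,i-1),\qquad\partial h^*(i):=h^*(i)-h^*(i-1).$$

### 3.1 Properties of $\mathcal M$

A trajectory cannot skip a state, so passage times add up along the line. Hence
$$\sum_i\alpha_i\le D,\qquad D^{\downarrow}:=\tau(S-1,0)=\sum_i\beta_i\le D,\qquad S\le 2D^\downarrow.\tag{4}$$
With this additivity, the second equation of (2), for $y=s\pm1$, reads
$$\begin{aligned}\max_a\{p(s,a)\alpha_{s+1}-q(s,a)\alpha_s\}&=1\qquad(s\le S-2),\\ \max_a\{q(s,a)\beta_s-p(s,a)\beta_{s+1}\}&=1\qquad(s\ge1).\end{aligned}\tag{5}$$

The next lemma takes the place of the stochastic comparison in [1]. It says that no learner can cross a slow edge often.

**Lemma 3.1.** *Under any learner, let $\nu_i$ be the expected number of crossings of edge $i$ in $T$ steps. Then $\beta_i\nu_i\le2(T+D^\downarrow)$ and $\alpha_i\nu_i\le2(T+D)$.*

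*Proof.* Let $g(s):=\sum_{i<j\le s}\beta_j$, which lies in $[0,D^\downarrow-\beta_i]$. By (5),
$$\mathcal G_{s,a}g\ge-1+\beta_i\,q(s,a)\mathbf 1\{s=i\}.$$
By (1), the expected number of downward crossings is at most $(T+D^\downarrow)/\beta_i-1$. Upward and downward crossings alternate, which proves the first bound. The second is symmetric. ∎

### 3.2 Applying Optimism in $\mathcal M$

Let $\theta$ be one of $r(s,a)$, $p(s,a)$, $q(s,a)$. Let $\hat\theta_t$ be its empirical mean before time $t$, arbitrary if there is no sample. We use the interval
$$\Big\{v\in[0,1]:\ \big|\sqrt v-\hat\theta_t^{1/2}\big|\le\sqrt{\ell/N_t^+(s,a)}\Big\}.\tag{6}$$
Let $\mathcal C_t(s,a)$ be the set of triples $(\tilde r,\tilde p,\tilde q)$ that lie in their intervals at all times up to $t$. We do not require $\tilde p+\tilde q\le1$. Define
$$F_{t,s}(v,v'):=\max_a\ \max_{(\tilde r,\tilde p,\tilde q)\in\mathcal C_t(s,a)}\{\tilde r-\tilde q\,v+\tilde p\,v'\}.$$
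This function is continuous, non-increasing in $v$ and in $t$, and non-decreasing in $v'$.

The algorithm keeps a target gain $\rho$. It looks for bias variations $x$ such that $F_{t,s}(x_s,x_{s+1})\ge\rho$ in every state.

> **Algorithm 1 (Sweep).** Set $\rho:=1$, and $z_i:=0$ for every edge. For $t=1,\dots,T$:
>
> 1. *Upward sweep.* For $s=0,\dots,S-2$, set $y_{s+1}:=\min\{v\ge0:F_{t,s}(y_s,v)\ge\rho\}$.
> 2. *Downward sweep.* For $s=S-1,\dots,1$, set $x_s:=\max\{v\le y_s:F_{t,s}(v,x_{s+1})\ge\rho\}$.
> 3. *Test.* If $F_{t,0}(0,x_1)<\rho$, decrease $\rho$ by $\sqrt{(1+\sum_iz_i)/T}$ and return to step 1.
> 4. Set $z_i:=\max\{z_i,|x_i|\}$ for all $i$. Play an action attaining $F_{t,s_t}(x_{s_t},x_{s_t+1})$.
>
> If one of the sets involved is ever empty, play arbitrarily from then on.

The test succeeds once $\rho\le0$, so it fails at most $\sqrt T+1$ times overall. Each $F_{t,s}$ is a maximum of $4A$ affine functions. The total running time is therefore $O(SAT)$.

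Computing bias variations recursively from a trial gain is classical in planning [10]. The purpose of our two truncated sweeps is to control how these variations change as data accumulate.

**Lemma 3.2.** *Fix $\rho\le1$, and consider the times $t$ at which every $\mathcal C_t(s,a)$ contains the true parameters. At these times both sweeps are well defined, and their output $x^t$ has the following properties.*

1. *For every edge, $-\beta_i\le x_i^t\le\alpha_i$.*
2. *The sequence $t\mapsto x_i^t$ is the minimum of a non-decreasing and a non-increasing sequence.*
3. *If $\rho\le\rho^*$, the test succeeds.*

The proof is in Appendix A.2.

## 4 Minimax Regret on $\mathcal M$

### 4.1 Main Results

Below, $c$ and $C$ are positive universal constants.

**Theorem 4.1.** *Let $S_*:=\min\{S,\sqrt D\}$. For every $M\in\mathcal M$, every initial state and every $T$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le46\sqrt{DS_*AT\ell}+17AD\ell^2.\tag{7}$$
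*Conversely, if $S\ge3$ and $D\ge100S$, then for every $T$,*
$$R_{1,1}(T)\ge c\min\big\{T,\sqrt{DS_*AT}\big\}.$$

The regret never exceeds $T$, and $\min\{T,AD\ell^2\}\le\ell\sqrt{ADT}$. The two bounds thus match within a factor $O(\ell)$ at every horizon. Since $D\ge S-1$ always holds in $\mathcal M$, the condition $D\ge100S$ only excludes diameters within a constant factor of the smallest possible one.

A stable queue is slow to fill but quick to empty, and its bias is typically monotone. In this case only the emptying time matters.

**Theorem 4.2.** *Suppose that $M\in\mathcal M$ has a non-increasing bias. Run Algorithm 1 with step 1 replaced by $y:=0$. Then (7) holds with $D^\downarrow$ in place of $D$, including in $S_*$.*

Our hard instances have a non-increasing bias, so this bound is tight as well. The last result covers longer jumps.

**Theorem 4.3.** *Let $S\ge4$, $A\ge3$ and $D\ge100S$. Define*
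$$S_{u,d}:=\begin{cases}\min\{S,\sqrt{udD}\}&\text{if }\min\{u,d\}=1,\\ S&\text{if }\min\{u,d\}\ge2.\end{cases}$$
*Then, for every $T$,*
$$c\min\big\{T,\sqrt{DS_{u,d}AT}\big\}\le R_{u,d}(T)\le C\sqrt{DS_{u,d}AT\ell}+C(u+d)DSA\ell^2.$$

Thus, bounded jumps alone do not reduce the regret. The reduction occurs only when, in at least one direction, no state can be skipped.

### 4.2 Comparison with Other Bounds

The general bounds of [3, 4] have leading term $\tilde O(\sqrt{\mathrm{span}(h^*)SAT})$. Zamir, Zurek and Chen [5] sharpen this to $\tilde O(\sqrt{SA\,\mathrm{Var}})$, where $\mathrm{Var}$ is the cumulative one-step variance of the optimal value function.

These bounds do not imply ours. Take $S$ proportional to $D$, and let only state $0$ be rewarded. Let edge $1$ be crossed with probability $4/D$ in each direction, and let the other edges be crossed at will. The span is then of order $D$ and $\mathrm{Var}$ is of order $DT$. Both bounds give $D\sqrt{AT}$, while (7) gives $D^{3/4}\sqrt{AT}$. The bounds based on local variances [11] or local diameters [12] contain an additive term $D\sqrt T$, so they do not give the exponent $3/4$ either.

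The lower-order term also improves. On $\mathcal M$, the worst-case term of [5] is $\tilde O(DSA)$ and needs a known bound on the span. Ours is $\tilde O(DA)$ and needs no such knowledge.

The lower bound of [2] connects many two-state MDPs through a tree. We adapt it to jumps of size two in Appendix C.3. By (7), no adaptation to a line can keep its rate for all $S$, so the lower bound of Theorem 4.1 requires a different construction.

Finally, our bound and that of [1] are incomparable. For the speed control queue of [1], their leading term is smaller, while their second term is super-exponential in $S$. Theorem 4.1 shows that assumptions beyond the tridiagonal structure are necessary for a result like theirs. Indeed, once $D\ge S^2$, birth and death MDPs are as hard as general ones.

### 4.3 Sketch of the Proof

Let $\Delta_i:=\max\{\alpha_i,\beta_i\}$ and assume $T\ge D$. We split the regret into three terms:

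- $R_{\rm target}$ arises when the target falls below $\rho^*$.
- $R_{\rm switch}$ arises because $x^t$ changes over time.
- $R_{\rm est}$ collects the estimation errors.

In UCRL2 [2], each of about $SA\log T$ policy changes may cost $D$. Here the policy may change at every step. However, by Lemma 3.2, each $x_i^t$ reverses direction at most once per target. All changes under one target then cost $O(D)$ together. The step size in the test balances $R_{\rm target}$ and $R_{\rm switch}$ at $O(\sqrt{DT})$.

The main part of $R_{\rm est}$ is of order $\sqrt{A\ell}\sum_i\Delta_i\sqrt{\nu_i}$. By (4) and Lemma 3.1,
$$\sum_i\Delta_i\le2D,\qquad\sum_i\nu_i\le T,\qquad\Delta_i\nu_i\le4T.$$
The first and third constraints, with Cauchy–Schwarz, give $\sum_i\Delta_i\sqrt{\nu_i}\le\sqrt{8DST}$. All three, with Hölder's inequality, give
$$\sum_i\Delta_i\sqrt{\nu_i}=\sum_i\Delta_i^{3/4}\nu_i^{1/4}(\Delta_i\nu_i)^{1/4}\le(2D)^{3/4}\,T^{1/4}\,(4T)^{1/4}.$$
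Therefore
$$\sum_i\Delta_i\sqrt{\nu_i}\le\sqrt{8DS_*T}.\tag{8}$$

For the lower bound, we take a critically loaded queue on about $S_*$ states. In each state, one hidden action has a slightly smaller arrival probability than the others. The main difficulty is to show that no learner can avoid these states, or concentrate its visits on a few of them.

## 5 Conclusions

Without any drift condition, the birth and death structure caps the effective number of states at $\sqrt D$. The cap rises to $\sqrt{uD}$ with batches of size $u$, and it vanishes when states can be skipped in both directions. For unit jumps, our rate is tight up to logarithms at every horizon. For longer jumps, we have proved tightness only once the first term of Theorem 4.3 dominates the second.

---

Appendix A analyzes Algorithm 1. Appendix B proves the upper bound for longer jumps. Appendix C proves all the lower bounds.

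## A Proof of the Upper Bounds in Theorems 4.1 and 4.2

If $T<D$, the regret is at most $T\le\sqrt{DT}$ and (7) holds. We assume $T\ge D$.

### A.1 Probability of the confidence bounds

Let $\hat\theta$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\theta$. Hoeffding's inequality in relative entropy form, with $\mathrm{kl}(v,\theta)\ge(\sqrt v-\sqrt\theta)^2$, gives
$$\mathbb P\big(|\hat\theta^{1/2}-\theta^{1/2}|>\sqrt{\ell/n}\big)\le2e^{-\ell}.$$
An MDP has at most $2S^2A$ mean rewards and transition probabilities. By a union bound over these and over $n<T$, all of them stay in their intervals (6) up to time $T$, except with probability $4S^2ATe^{-\ell}\le1/(2T)$.

Let $\sigma$ be the last time $t\le T$ at which every $\mathcal C_t(s,a)$ contains the true parameters. The sets are nested, so the event $\{t\le\sigma\}$ is determined by the history before step $t$.

If $\theta$ and $\tilde\theta$ lie in the same interval (6), their square roots differ by at most $2\sqrt{\ell/N_t^+}$. Hence
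$$|\tilde\theta-\theta|\le4\sqrt{\ell/N_t^+}\qquad\text{and}\qquad|\tilde\theta-\theta|\le4\sqrt{\theta\ell/N_t^+}+4\ell/N_t^+.\tag{9}$$
Summing over the times $t\le T$ at which a fixed pair is played, we also have
$$\sum_t(N_t^+)^{-1/2}\le2\sqrt{N_{T+1}},\qquad\sum_t(N_t^+)^{-1}\le2+\log T\le\ell.\tag{10}$$

### A.2 Proof of Lemma 3.2

We drop $t$ when it is fixed. Rewards are non-negative and the true parameters are feasible. So (5) and (2) give
$$F_s(\alpha_s,\alpha_{s+1})\ge1\quad(s\le S-2),\qquad F_s(-\beta_s,-\beta_{s+1})\ge1\quad(s\ge1),$$
$$F_s(\partial h^*(s),\partial h^*(s+1))\ge\rho^*\quad\text{for all }s.$$

*Property 1.* If $y_s\le\alpha_s$, then $v=\alpha_{s+1}$ is feasible in the definition of $y_{s+1}$. By induction, $y$ is well defined and $0\le y\le\alpha$. Likewise, if $x_{s+1}\ge-\beta_{s+1}$, then $v=-\beta_s$ is feasible in the definition of $x_s$. So $x$ is well defined and $-\beta\le x\le y$.

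*Property 2.* For the analysis only, define $w_S:=0$ and
$$w_s:=\max\{v\le\alpha_s:F_s(v,w_{s+1})\ge\rho\},\qquad s=S-1,\dots,1.$$
This is well defined by the argument used for $x$. Since $F_{t,s}$ is non-increasing in $t$, induction along each sweep shows that $y^t$ is non-decreasing in $t$ and $w^t$ is non-increasing in $t$.

We claim that $x_s=\min\{y_s,w_s\}$. For $s=S-1$, this holds because $y_s\le\alpha_s$ and $F_s(\cdot,0)$ is non-increasing. Let $s\le S-2$ and assume the claim for $s+1$. Then
$$F_s(v,x_{s+1})=\min\{F_s(v,y_{s+1}),F_s(v,w_{s+1})\}.$$
By the upward sweep, the first term is at least $\rho$ for every $v\le y_s$. Hence
$$x_s=\max\{v\le y_s:F_s(v,w_{s+1})\ge\rho\}=\min\{y_s,w_s\}.$$

*Property 3.* By (3), $\partial h^*\le\alpha$. If $\rho\le\rho^*$, downward induction gives $w\ge\partial h^*$, and so $F_0(0,w_1)\ge\rho$. The upward sweep ensures $F_0(0,y_1)\ge\rho$. Since $x_1$ equals $y_1$ or $w_1$, the test succeeds. ∎

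### A.3 Regret terms

Let $t\le\sigma$, and let $\rho_t$ and $x^t$ be the values in force at step 4. Steps 2 and 3 ensure that $F_{t,s}(x^t_s,x^t_{s+1})\ge\rho_t$ for every $s$.

Let $\xi_t$ equal $x_i^t$ if step $t$ crosses edge $i$ upwards, $-x^t_i$ if it crosses edge $i$ downwards, and $0$ if the state does not change. Write $r,p,q$ for the true parameters at $(s_t,a_t)$, and $\tilde r,\tilde p,\tilde q$ for the maximizing ones. The conditional mean of $\xi_t$ is $px^t_{s_t+1}-qx^t_{s_t}$. By Lemma 3.2, $|x_i^t|\le\Delta_i$. Since $\mathbb P(\sigma<T)\le1/T$,
$$\mathbb E[\mathrm{Reg}(T)]\le1+\mathbb E[R_{\rm target}+R_{\rm switch}+R_{\rm est}],$$
where
$$R_{\rm target}:=\sum_{t\le\sigma}(\rho^*-\rho_t),\qquad R_{\rm switch}:=\sum_{t\le\sigma}\xi_t,$$
$$R_{\rm est}:=\sum_{t\le\sigma}\big(|\tilde r-r|+|\tilde p-p|\Delta_{s_t+1}+|\tilde q-q|\Delta_{s_t}\big).$$

**Bound on $R_{\rm target}$.** Up to time $\sigma$ we have $\sum_iz_i\le2D$, and the target is lowered only when it exceeds $\rho^*$. Thus $\rho_t\ge\rho^*-\sqrt{3D/T}$, and $R_{\rm target}\le\sqrt{3DT}$.

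**Bound on $R_{\rm switch}$.** Number the targets tried up to time $\sigma$ by $k=1,\dots,K$. Episode $k$ is the possibly empty set of steps $t\le\sigma$ played under target $k$. Let $Z_k\le2D$ be the value of $\sum_iz_i$ at its end.

Fix an episode and an edge $i$, and take $z_i$ at the end of the episode. By Lemma 3.2, the episode splits into two intervals on each of which $x_i^t$ is monotone. Crossings of edge $i$ alternate in direction. An alternating sum of a monotone sequence in $[-z_i,z_i]$ is at most $2z_i$ in absolute value. So the edge contributes at most $4z_i$, and the episode at most $4Z_k$.

If $K\ge2$, target $K-1$ failed the test, so it is positive. Hence $\sum_{k\le K-2}\sqrt{Z_k/T}\le1$. Using $Z_k\le\sqrt{2D}\sqrt{Z_k}$ for these episodes and $Z_k\le2D$ for the last two,
$$R_{\rm switch}\le4\sum_kZ_k\le4\sqrt{2DT}+16D.$$

**Bound on $R_{\rm est}$.** By (9) and (10), the rewards contribute at most $8\sqrt{SAT\ell}$.

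Edge $i$ is associated with $2A$ parameters, namely the $p(i-1,a)$ and the $q(i,a)$. Each such parameter $\theta$ contributes at most $\Delta_i(8\sqrt{\ell\,\theta N_{T+1}}+4\ell^2)$, where $N_{T+1}$ is the count of its state-action pair. The expectations of these $2A$ products $\theta N_{T+1}$ sum to $\nu_i$. By Jensen's inequality, Cauchy–Schwarz and (8),
$$\begin{aligned}\mathbb E[R_{\rm est}]&\le8\sqrt{SAT\ell}+8\sqrt{2A\ell}\sum_i\Delta_i\sqrt{\nu_i}+8A\ell^2\sum_i\Delta_i\\&\le8\sqrt{SAT\ell}+32\sqrt{DS_*AT\ell}+16AD\ell^2.\end{aligned}$$

Adding the three bounds and using $S\le2D$, $A\ge2$ and $\ell\ge6$ gives (7). ∎

### A.4 Monotone bias

Now set $y=0$. The proof of Property 1 gives $-\beta\le x^t\le0$. For a fixed target, $x^t$ is non-increasing in $t$, by the argument used for $w^t$. If $\rho\le\rho^*$, then $\partial h^*\le0$ and downward induction give $x^t\ge\partial h^*$, so the test succeeds.

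Appendix A.3 therefore applies with $\Delta_i:=\beta_i$. By (4) and Lemma 3.1, every occurrence of $D$ there, in (8) and in the reduction to $T\ge D$ can be replaced by $D^\downarrow$. This proves Theorem 4.2. ∎

## B Proof of the Upper Bound in Theorem 4.3

Define
$$Q_{s,a}f:=\sum_{s'}P_{s,a}(s')\big(f(s')-f(s)\big)^2=\mathcal G_{s,a}(f^2)-2f(s)\,\mathcal G_{s,a}f,\tag{11}$$
and let $Q_t:=Q_{s_t,a_t}$ and $W_s:=\mathbb E\sum_{t\le T}\mathbf 1\{s_t=s\}Q_th^*$.

We first bound the regret in terms of $\sum_s\sqrt{W_s}$. This step combines known ideas: optimism along a few fixed directions [13, 14], and a self-bounding variance argument as in [5]. We include it because we need the sum over states before Cauchy–Schwarz is applied. The step specific to our problem is Lemma B.3.

### B.1 A confidence set

Let $\mathrm{Hel}(\mu,\mu'):=\|\sqrt\mu-\sqrt{\mu'}\|_2$. The following lemma is a variant of the empirical likelihood bound in [15]. Its proof uses the duality of [16] and a device from universal portfolios [17].

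**Lemma B.1.** *Let $P$ be a distribution on a finite set $E$, let $f:E\to\mathbb R$, and let $\hat P$ be the empirical law of $n$ samples. With probability at least $1-(n+1)e^{-\ell}$, some distribution $\tilde P$ on $E$ satisfies $\mathrm{Hel}^2(\tilde P,\hat P)\le\ell/n$ and $\tilde Pf\ge Pf$.*

*Proof.* If $Pf=\max f$, take $\tilde P=\hat P$. Otherwise let $Y:=(\max f-f)/(\max f-Pf)$. Then $Y\ge0$ and $PY=1$, and we need $\tilde PY\le1$.

For $\lambda\in[0,1]$, let $\Lambda(\lambda):=\hat P\log(1-\lambda+\lambda Y)$. Let $U_k$ be the average, over all $k$-subsets of the sample, of the product of the values of $Y$. Then $\mathbb EU_k=1$ and
$$e^{n\Lambda(\lambda)}=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}U_k\le\sum_{k=0}^nU_k.$$
By Markov's inequality, $\max\Lambda\le\ell/n$ with the stated probability.

If $\hat PY\le1$, take $\tilde P=\hat P$. Otherwise $\Lambda$ has a maximizer $\lambda>0$. Let $\mu:=\hat P/(1-\lambda+\lambda Y)$ on the support of $\hat P$, and let $|\mu|$ be its mass. We have $(1-\lambda)|\mu|+\lambda\,\mu Y=1$. Moreover $\Lambda'(\lambda)=\mu Y-|\mu|\ge0$, with equality if $\lambda<1$. Hence $\mu Y=1\ge|\mu|$.

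Obtain $\tilde P$ from $\mu$ by adding the missing mass at a maximizer of $f$. Then $\tilde PY=1$ and $\mathrm{Hel}^2(\tilde P,\hat P)\le\mathrm{KL}(\hat P\|\tilde P)\le\Lambda(\lambda)$. ∎

### B.2 A state-by-state regret bound

Let $\Gamma:=u+d+1$, and consider the following variant of UCRL2. A new episode starts whenever a count $N_t(s,a)$ reaches a power of two. There are at most $SA\ell$ episodes.

At the start $t_k$ of episode $k$, the learner forms an extended MDP. At each $(s,a)$, it allows any reward $\tilde r$ in (6). It also allows any law $\tilde P$ on $[s-d,s+u]\cap\mathcal S$ with $\mathrm{Hel}^2(\tilde P,\hat P_{s,a})\le\ell/N_{t_k}^+(s,a)$, where $\hat P_{s,a}$ is the empirical law (uniform on this set if there is no sample). The learner plays greedily for a solution $(\tilde\rho_k,\tilde h_k)$ of the optimality equation of this MDP. If there is none, it plays arbitrarily.

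**Lemma B.2.** *On $\mathcal M_{u,d}$, this learner satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le24\sqrt{A\ell}\Big(\sqrt{ST}+\sum_s\sqrt{W_s}\Big)+180\,\Gamma DSA\ell^2.$$

*Proof.* Let $\sigma\le T$ be the last time up to which the following have always held, for all pairs, with $n=N_t^+(s,a)$:

- (a) The mean reward and all transition probabilities lie in their intervals (6). In particular, $\mathrm{Hel}^2(\hat P,P)\le\Gamma\ell/n$.
- (b) $(\hat P-P)h^*\le\sqrt{2\ell\,Qh^*/n}+D\ell/n$.
- (c) The conclusion of Lemma B.1 holds for $f=h^*$ and for each $f=-\tau(\cdot,y)$.

All three are trivial for pairs without samples. Appendix A.1, Bernstein's inequality and Lemma B.1 give
$$\mathbb P(\sigma<T)\le\frac1{2T}+3S^2AT^2e^{-\ell}\le\frac1T.$$

*Optimism.* Let $t_k\le\sigma$. By (c) and (2), in each state $s\neq y$ some extended action gives $\tau(\cdot,y)$ a drift of at most $-1$. So the extended MDP has diameter at most $D$, and its discounted optimal values have span at most $D$. Its action sets are compact, so a vanishing discount limit solves the optimality equation. As in (3), every solution has span at most $D$. Evaluating the equation at a minimizer of $\tilde h_k-h^*$ and using (a) and (c) gives $\tilde\rho_k\ge\rho^*$.

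*One step.* Let $g_k:=\tilde h_k-h^*$, shifted to lie in $[0,2D]$. For distributions $\mu,\mu'$ with $\mathrm{Hel}(\mu,\mu')\le\eta$, Cauchy–Schwarz and the triangle inequality give
$$|(\mu-\mu')f|\le2\eta\sqrt{\mu'f^2}+\eta^2\|f\|_\infty,\qquad\sqrt{\mu f^2}\le\sqrt{\mu'f^2}+\eta\|f\|_\infty.$$
Take a step $t\le\sigma$ in episode $k$. Let $n_t:=N_{t_k}^+(s_t,a_t)$, and let $(\tilde r,\tilde P)$ be the greedy choice. Applying these inequalities to $f=h^*-h^*(s_t)$ and adding (b), we get
$$(\tilde P-P)h^*\le4\sqrt{\ell\,Q_th^*/n_t}+4\Gamma D\ell/n_t.$$
Since $\mathrm{Hel}(\tilde P,P)\le2\sqrt{\Gamma\ell/n_t}$, the choice $f=g_k-g_k(s_t)$ gives
$$(\tilde P-P)g_k\le4\sqrt{\Gamma\ell\,Q_tg_k/n_t}+8\Gamma D\ell/n_t.$$
Together with (9), this yields
$$\rho^*\le r(s_t,a_t)+\mathcal G_t\tilde h_k+\omega_t,\tag{12}$$
where
$$\omega_t:=4\sqrt{\ell/n_t}\,\big(1+\sqrt{Q_th^*}+\sqrt{\Gamma Q_tg_k}\big)+12\Gamma D\ell/n_t.$$

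*Summation.* Let $B:=\mathbb E\sum_{t\le\sigma}\omega_t$. Telescoping (12) within episodes gives $\mathbb E[\mathrm{Reg}(T)]\le1+DSA\ell+B$.

By (12) and (2), $\mathcal G_tg_k\ge-\omega_t$. So (11) gives $Q_tg_k\le\mathcal G_t(g_k^2)+4D\omega_t$. Telescoping again,
$$\mathbb E\sum_{t\le\sigma}Q_tg_k\le4D(DSA\ell+B).$$
Since $n_t\ge N_t^+(s_t,a_t)/2$, (10) and Cauchy–Schwarz yield
$$B\le12\sqrt{A\ell}\Big(\sqrt{ST}+\sum_s\sqrt{W_s}\Big)+\sqrt{128\,\Gamma DSA\ell^2(DSA\ell+B)}+24\,\Gamma DSA\ell^2.$$
The middle term is at most $64\,\Gamma DSA\ell^2+(DSA\ell+B)/2$. Solving for $B$ proves the lemma. ∎

### B.3 Exploiting unit downward jumps

**Lemma B.3.** *Let $M\in\mathcal M_{u,1}$ and let $V\ge\max\{u,\sum_i|\partial h^*(i)|\}$. Under any learner,*
$$\sum_s\sqrt{W_s}\le16\,u^{1/4}V^{3/4}\sqrt{T+V}.$$

*Proof.* Split $\mathcal S$ into blocks $I_j:=[ju,(j+1)u)\cap\mathcal S$. For each non-empty block, let
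$$I_j':=I_{j-1}\cup I_j\cup I_{j+1},\qquad I_j'':=I_{j-2}\cup\dots\cup I_{j+2}.$$
Let $V_j$ be the span of $h^*$ on $I''_j$. Let $T_j$ be the expected number of steps $t\le T$ spent in $I_j'$, and let $\bar W_j:=\sum_{s\in I_j}W_s$. Then $\sum_jV_j\le5V$ and $\sum_jT_j\le3T$.

We localize the quadratic variation as in Tanaka's formula. Fix $j$ and let $\bar h:=\max_{I_j''}h^*$. Let $\phi$ be the $C^1$ function that equals $(\bar h-v)^2$ on $[\bar h-V_j,\bar h]$ and is affine on each side of this interval. It is convex, with slopes in $[-2V_j,0]$.

Let $\Phi:=\phi\circ h^*$. A step from $I_j'$ ends in $I_j''$, and on $I_j''$ the values of $h^*$ lie where $\phi$ is quadratic. Using also convexity and $\mathcal G_{s,a}h^*\le1$, we get for all $(s,a)$
$$\mathbf 1\{s\in I_j'\}\,Q_{s,a}h^*\le\mathcal G_{s,a}\Phi+2V_j.\tag{13}$$
The span of $\Phi$ is at most $2V_jV$. Summing (13) over all steps gives
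$$\bar W_j\le2V_j(T+V).\tag{14}$$

For a second bound, call a *run* an interval of time that starts at a visit to $I_j$ and lasts as long as the state stays in $I_j'$, up to time $T$. The next run starts at the next visit to $I_j$. Whether step $t$ belongs to a run is determined by $s_1,\dots,s_t$. The increments of $\Phi$ over one run sum to at most $V_j^2$.

Between the starts of two consecutive runs, the trajectory leaves $I_j'$ and returns to $I_j$. It moves down by single units, so it visits all $u$ states of $I_{j-1}$ or all $u$ states of $I_{j+1}$. The expected number of runs is therefore at most $1+T_j/u$. Summing (13) over the runs gives
$$\bar W_j\le2V_jT_j+V_j^2+V_j^2T_j/u.\tag{15}$$

A minimum of two numbers is at most their geometric mean. So (14) and (15) imply
$$\bar W_j\le2V_jT_j+V_j^2+\big(2(T+V)V_j^3T_j/u\big)^{1/2}.$$
By Cauchy–Schwarz and Hölder's inequality,
$$\sum_s\sqrt{W_s}\le\sum_j\sqrt{u\bar W_j}\le\sqrt{30uVT}+5\sqrt u\,V+\big(2u(T+V)\big)^{1/4}(5V)^{3/4}(3T)^{1/4}.$$
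The claim follows from $u\le V$. ∎

We can now prove the upper bound of Theorem 4.3. As before, we may assume $T\ge D$.

For any $u$ and $d$, apply (11) and (1) to $f=\max h^*-h^*$. This gives $\sum_sW_s\le D^2+2DT$, and so $\sum_s\sqrt{W_s}\le\sqrt{3DST}$.

If $d=1$, downward passage times add up. By (3), the negative variations of $h^*$ total at most $D$. Since $h^*(S-1)-h^*(0)\le D$ and $u\le S-1\le D$, Lemma B.3 applies with $V=3D$. The case $u=1$ follows by reversing the order of the states.

In all cases $\sum_s\sqrt{W_s}=O(\sqrt{DS_{u,d}T})$. Lemma B.2 and $S\le D$ complete the proof. ∎

## C Proof of the Lower Bounds

### C.1 A testing lemma

We use the change of measure of [2], stopped after a fixed number of visits.

**Lemma C.1.** *Let $M_0,\dots,M_K$, with $K\ge2$, be MDPs with the same deterministic rewards. For $i\ge1$, suppose that $M_i$ differs from $M_0$ only in the transition law at one pair $\zeta_i$, where the divergence $\mathrm{KL}(P^{0}_{\zeta_i}\|P^{i}_{\zeta_i})$ is at most $\eta$. Suppose that the pairs $\zeta_i$ are distinct and that their states lie in a set $\mathcal X$.*

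*Keep only the first $m$ visits to $\mathcal X$ up to time $T$. Let $Y\le m$ be their number, and let $Y_i$ count those at which $\zeta_i$ is played. Then, for any learner and initial state,*
$$\frac1K\sum_{i=1}^K\mathbb E_i[Y-Y_i]\ge\frac1{2K}\sum_{i=1}^K\mathbb E_i[Y]-m\sqrt{\frac{m\eta}{2K}}.$$

*Proof.* The variable $Y_i-Y/2$ lies in $[-m/2,m/2]$. It depends only on the history stopped at the $m$-th visit or at time $T$. By the chain rule, the laws of this history under $M_0$ and $M_i$ have divergence at most $\eta\,\mathbb E_0Y_i$. Pinsker's inequality gives
$$\mathbb E_i[Y_i-Y/2]\le\mathbb E_0[Y_i-Y/2]+m\sqrt{\eta\,\mathbb E_0Y_i/2}.$$
Average over $i$, and use $\sum_iY_i\le Y\le m$ and $K\ge2$. ∎

### C.2 A critically loaded queue

We prove that $R_{u,1}(T)\ge c\min\{T,\sqrt{DS_{u,1}AT}\}$ for $S\ge3$, $A\ge2$ and $D\ge100S$. The case $u=1$ is the lower bound of Theorem 4.1. Reversing the order of the states covers $R_{1,d}$. Let $D_0:=D/32$.

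**Short horizons.** Suppose $T<D_0$. Give state $S-1$ reward $0$, and let it move down with probability $2/D$ under every action. Give the other states reward $1$ and deterministic moves up and down, where moving down from $0$ means staying. Then $\rho^*=1$, the bias is non-increasing, and the diameter is at most $D/2+S\le D$. From $s_1=S-1$, the expected regret is at least $T(1-2T/D)\ge T/2$. From now on, $T\ge D_0$.

**Construction.** Set
$$n:=\min\Big\{\Big\lfloor\frac{S-1}2\Big\rfloor,\Big\lfloor\frac{\sqrt{uD}}{10}\Big\rfloor\Big\},\qquad b:=\min\{u,\lceil n/2\rceil\},\qquad L:=n+b,$$
$$\kappa:=\frac n{D_0},\qquad\delta:=\frac{\kappa n}b,\qquad\gamma:=\min\Big\{\frac12,\ 10^{-5}\sqrt{\frac{D_0nA}T}\Big\},\qquad\varepsilon:=\frac{2b\gamma}n.$$
Then $n\ge\max\{1,S_{u,1}/20\}$, $L\le2n\le S-1$ and $\varepsilon\le b/n\le1$.

We also have $n^2\le bD/100$. If $b=u$, this follows from the definition of $n$. Otherwise it follows from $n\le2b$ and $n\le D/200$. Hence $\kappa\le\delta\le1/3$.

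Let $\theta=(\theta_1,\dots,\theta_n)$ be a vector of actions. The MDP $M_\theta$ is given by the table below. In every row, the remaining probability is a self-loop. States $1,\dots,n$ are called *interior*, and one fixed action is called *up*.

| State | Action | Reward | Transitions |
|---|---|---|---|
| $0$ | any | $1$ | to $b$ w.p. $\kappa/b$ |
| $1\le s\le n$ | $\theta_s$ (*good*) | $1/2$ | to $s-1$ w.p. $\delta$; to $s+b$ w.p. $\delta/b$ |
| $1\le s\le n$ | other (*bad*) | $1/2$ | to $s-1$ w.p. $\delta$; to $s+b$ w.p. $(1+\varepsilon)\delta/b$ |
| $s>n$ | up | $0$ | to $\min\{s+1,S-1\}$ surely |
| $n<s\le L$ | other | $0$ | to $s-1$ w.p. $\kappa$ |
| $s>L$ | other | $0$ | to $s-1$ surely |

**Step 1: the diameter is at most $D$.** Under a good action, a step has mean $0$ and second moment at least $\delta b=\kappa n$. On $[0,L]$, the functions $s(s+L)$ and $s(3L-s)$ take values in $[0,2L^2]$.

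With good actions, the first function has drift at least $\kappa n$ on $[0,n]$. So the state exceeds $n$ within expected time $2L^2/(\kappa n)\le8D_0$. With good actions and without *up*, the second function has drift at most $-\kappa n$ on $[1,L]$. So $\tau(L,0)\le8D_0$.

From any state, one can thus go to $S-1$ and then to $0$ in expected time at most $16D_0+2S\le D$. This trip visits every state.

**Step 2: an expression for the regret.** Let $h(s):=(L-s)^+/(2\kappa)$, and let $\mathrm{gap}(s,a):=\frac12-r(s,a)-\mathcal G_{s,a}h$. Direct computation shows that the gap equals:

- $0$ at state $0$, for good actions, and for actions other than *up* in $(n,L]$;
- $\gamma$ for bad actions;
- $\frac12+\frac1{2\kappa}$ for *up* in $(n,L)$;
- $\frac12$ in all remaining cases.

The non-increasing function $h(s)-(s-L)^+/2$ solves (2) with $\rho^*=1/2$. We start at $s_1=L$, where $h$ vanishes. By (1),
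$$\mathbb E[\mathrm{Reg}(T)]=\mathbb E\sum_{t\le T}\mathrm{gap}(s_t,a_t)+\mathbb Eh(s_{T+1}).\tag{16}$$

**Step 3: the interior cannot be avoided.** Let $N(x)$ be the number of visits to $x$ up to time $T$, and let $v_x:=\mathbb EN(x)$. Consider $\Psi(s):=s(L-s)^+/(\kappa n)$, which satisfies $0\le\Psi\le4h$. Its drift is:

- equal to $1$ at state $0$;
- at least $-(n\varepsilon\delta+\delta+2\delta b)/(\delta b)\ge-4$ in the interior;
- equal to $(2s-L-1)/n\ge\frac12$ in $(n,L]$ for actions other than *up*;
- at least $-2/\kappa$ for *up* in $(n,L)$;
- equal to $0$ in all remaining cases.

In every case, $\mathcal G_{s,a}\Psi+4\,\mathrm{gap}(s,a)\ge\frac12-\frac92\mathbf 1\{1\le s\le n\}$. By (1) and (16),
$$4\,\mathbb E[\mathrm{Reg}(T)]\ge\frac T2-\frac92\sum_{x=1}^nv_x.\tag{17}$$

**Step 4: visits cannot be concentrated.** We show that, for every learner and every initial state,
$$v_x\le26T/n\qquad(1\le x\le n).\tag{18}$$

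For an integer $y$, let $g(s):=(\min\{s,L\}-y)^+$. This function is non-decreasing, and convex on $[0,L]$. Its drift is therefore non-negative on $[0,n]$, and at least $-\kappa$ elsewhere. At interior states in $[y-b/2,y]$, its drift is at least $\delta/2$.

Since $T\ge D_0$, we have $\kappa T\ge n$, so the span of $g$ is at most $L\le2\kappa T$. By (1), the interior states in $[y-b/2,y]$ receive at most $6\kappa T/\delta=6bT/n$ expected visits. Two such windows cover the integers of $[x-b,x-1]$.

The number of moves from $x$ to $x-1$ exceeds by at most one the number of jumps from below $x$ to $x$ or above. These jumps start at state $0$ or at an interior state in $[x-b,x-1]$. Hence
$$\delta v_x\le1+\frac{\kappa T}b+\frac{2\delta}b\cdot\frac{12bT}n.$$
Since $1\le\kappa T/b=\delta T/n$, this proves (18).

Let $m:=\lceil26T/n\rceil\le27T/n$. Apply (18) conditionally on the history at the $m$-th visit to $x$. This gives $\mathbb E(N(x)-m)^+\le m\,\mathbb P(N(x)\ge m)\le\mathbb E\min\{N(x),m\}$, and so
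$$\mathbb E\min\{N(x),m\}\ge v_x/2.\tag{19}$$

**Step 5: conclusion.** Draw $\theta$ uniformly, and include this draw in all expectations. If the expected regret is at least $T/16$, we are done. Otherwise, (17) gives $\sum_xv_x\ge T/18$.

Fix an interior state $x$ and all coordinates of $\theta$ except $\theta_x$. Apply Lemma C.1 with $\mathcal X=\{x\}$ and $K=A$, where $M_0$ is the MDP in which all actions at $x$ are bad. Bounding the divergence by the $\chi^2$ divergence and using $\delta\le1/3$, we may take $\eta=2\varepsilon^2\delta/b$. Then
$$\frac{m\eta}{2A}\le\frac{108\gamma^2T}{D_0nA}\le108\cdot10^{-10}.$$

Average over the other coordinates, sum over $x$ and use (19). The expected number of bad actions is at least
$$\frac14\cdot\frac T{18}-27T\sqrt{108}\cdot10^{-5}\ge\frac T{144}.$$
By (16), some $M_\theta$ has expected regret at least $\gamma T/144$. This is at least $c\min\{T,\sqrt{DS_{u,1}AT}\}$. ∎

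### C.3 Jumps of size two in both directions

Let $u,d\ge2$, $S\ge4$ and $A\ge3$. We place the two-state MDPs of [2] along a line. Set
$$\delta:=\frac4D,\qquad K:=\Big\lfloor\frac S2\Big\rfloor(A-2)\ge\max\Big\{2,\frac{SA}9\Big\},\qquad\varepsilon:=\min\Big\{1,\frac1{12}\sqrt{\frac K{\delta T}}\Big\}.$$

In $M_0$, an odd state $s$ has reward $1$ and moves to $s-1$ with probability $\delta$. An even state $s$ has reward $0$. Two of its actions move surely to $s-2$ and $s+2$, and each of the others moves to $s+1$ with probability $\delta$. All remaining probability, including moves that would leave $\mathcal S$, is a self-loop.

There are $K$ pairs that lead from an even state to an odd one. In $M_i$, the probability for the $i$-th pair is raised to $(1+\varepsilon)\delta$. The diameter of $M_i$ is at most $2/\delta+S\le D$.

In $M_i$, equation (2) holds with
$$\rho^*=\frac{1+\varepsilon}{2+\varepsilon},\qquad h^*(s)=\frac{\mathbf 1\{s\text{ odd}\}}{(2+\varepsilon)\delta}.$$
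Every pair at an even state, other than the $i$-th, falls short of the maximum in (2) by at least $\varepsilon/3$.

Start at $s_1=0$, and use Lemma C.1 with $m=T$ and $\mathcal X$ the set of even states. By (1), $\mathbb E_i[\mathrm{Reg}(T)]\ge\frac\varepsilon3\mathbb E_i[Y-Y_i]$. Applying (1) to the indicator of the odd states gives
$$0\le2\delta\,\mathbb E_iY-\delta(T-\mathbb E_iY),$$
so $\mathbb E_iY\ge T/3$.

The $\chi^2$ bound allows $\eta=2\varepsilon^2\delta$. Lemma C.1 then shows that the average of $\mathbb E_i[Y-Y_i]$ is at least $T/6-T/12=T/12$. Some $M_i$ therefore has expected regret at least $\varepsilon T/36\ge c\min\{T,\sqrt{DSAT}\}$. This completes the proof of Theorem 4.3. ∎
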